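# The Best Advice Is Not the Best Teacher: Adherence-Aware Recommendations When Habits Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who partially follows an algorithm may end up adopting the resulting behavior as her own. We study the adherence-aware Markov decision processes of Grand-Clément and Pauphilet when each effective policy becomes the next baseline, and we ask how many rounds of advice it takes to teach a near-optimal policy without doing harm. At every adherence level strictly between 0 and 1, optimal adherence-aware advice can need exponentially many rounds in the number of states. So can every deterministic advisor whose recommendations are always worth following. An advisor who may stay silent needs only linearly many rounds, up to a logarithmic factor in the horizon. We also determine, up to an additive term independent of the horizon, the worst-case trade-off between teaching time and tolerated loss.

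## 1. Introduction

Decision support tools stay in use for years, and their users change. A physician who accepts a fraction of an algorithm's recommendations may, after a while, treat patients that way unprompted. The standard of care that the next version of the algorithm faces is then partly a product of the previous version.

Grand-Clément and Pauphilet (2022) model a single deployment. A decision maker (DM) with baseline policy $\pi_{\sf base}$ receives a recommendation $\pi_{\sf alg}$ and implements $\theta\pi_{\sf alg}+(1-\theta)\pi_{\sf base}$, where $\theta$ is her adherence level. They show that recommending the optimal policy can be much worse than recommending nothing. They also show how to compute the best recommendation, which is never harmful and can be taken deterministic.

We ask what happens over successive deployments: *if today's effective policy becomes tomorrow's baseline, how long does it take to teach the optimal policy without doing harm on the way?* We make three contributions.

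**A model of teaching by advice.** We iterate the mixture model and call a sequence of recommendations a *curriculum*. Let $H$ be the effective horizon. Always recommending the optimal policy teaches it in $O(\log H)$ rounds, but can cause losses in the meantime. Giving the best advice in each round causes no loss and needs $O(H)$ rounds.

**An exponential gain from silence.** For every $\theta\in(0,1)$ we construct instances with $6n+4$ states, two actions and $\log H=O(n)$ on which the best advice keeps the return below $2^{-n}$ for $2^n/\theta$ rounds, while the optimum is at least $1/2$. The bound applies to every deterministic advisor whose recommendations are at least as good as the DM's habit in each state. An advisor who meets the same requirement but may stay silent needs only $O(n^2)$ rounds. Thus deterministic advice, which loses nothing in one deployment, can be exponentially slower over many.

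**The price of safety.** Suppose that the baseline must be corrected in $N$ states and that the return may fall at most $\delta$ below its initial level. The worst-case teaching time is
$$\frac{\min\{N\ln H,\ \ln H+\ln(1/\delta)\}}{\ln(1/(1-\theta))}+O(1),$$
where the last term does not depend on $H$ or $\delta$. Forbidding all losses multiplies the teaching time by $N$, whereas a tolerance $\delta$ only adds a term of order $\ln(1/\delta)$.

Section 2 discusses related work and Section 3 presents the model. Section 4 contains the main results, which Section 5 illustrates and Section 6 extends. The two lower bounds are proved in the appendices.

## 2. Literature review

Work following Grand-Clément and Pauphilet (2022) has studied how to learn adherence-aware advice (Faros et al. 2023), including with an option to defer to the human (Chen et al. 2023). Pulick et al. (2026) and Oberman (2026) let the *adherence level* respond to past advice. We keep it fixed and let the *baseline* respond. Noti et al. (2025) study the conflict between immediate accuracy and human learning in a prediction task, and Noti and Chen (2022) give experimental evidence for advising selectively. We know of no earlier bounds on safe teaching time in the mixture model.

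Our dynamics have the form of conservative policy iteration (Kakade and Langford 2002). Bhandari and Russo (2021) identify its constant-step version with the Frank–Wolfe method and prove that, with step $\theta$, its error contracts at rate $1-\theta/H$. Efroni et al. (2018) show that partial steps toward a lookahead policy can reduce the value. Their remedy uses the lookahead action only where it is improving, and the one-step greedy action elsewhere. Section 4.2 uses the same test with silence as the fallback. Our results show that this choice of fallback can make an exponential difference.

Exponential lower bounds for policy iteration, which takes full steps, are due to Fearnley (2010), building on Friedmann (2009). Hollanders et al. (2012) extended them to discounted problems, and Zhong and Ye (2026) to deterministic ones. Li et al. (2023) give an exponential lower bound for softmax policy gradient. We borrow from Friedmann and Fearnley the idea of a binary counter in which changing exits keep a profitable cycle from closing. Our nested sign reversals resemble those of Melekopoglou and Condon (1994).

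These results do not cover our setting. Our policies remember all past recommendations, and the best advice solves an entire decision problem in each round: with full steps it would finish in one round. Our bound also applies to Frank–Wolfe with any fixed step below 1, for which we know of no earlier exponential lower bound.

Our upper bounds build on three known ideas. Short paths between deterministic policies go back to Grinold (1971). Interpolating occupancy measures (Altman 1999) gives paths along which the return is monotone (see Zeng et al. 2023). Modifying the initial distribution to cover the optimal policy is due to Kakade and Langford (2002). We determine how fast such paths can be traveled under partial adherence.

## 3. Modeling habit formation in a decision framework

### 3.1. Preliminaries on Markov decision processes

We consider a finite Markov decision process (MDP; Puterman 1994) with transitions $P$, rewards $r_{sa}\in[0,1]$, initial distribution $p_0$ and discount factor $\lambda$. Its horizon is $H=1/(1-\lambda)$. Policies are stationary and may be randomized. We normalize values to lie in $[0,1]$:
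$$v^\pi_s=(1-\lambda)\,\mathbb E^\pi_s\sum_{t\ge0}\lambda^tr_{s_ta_t},\qquad q^\pi_{sa}=(1-\lambda)r_{sa}+\lambda P_{sa}^\top v^\pi,\qquad R(\pi)=p_0^\top v^\pi .$$
Let $\pi^\star$ be a deterministic policy that is optimal from every state, with value $v^\star$ and transition matrix $P^\star$. The *advantage* of a policy $\omega$ over $\pi$ is $A^\pi_s(\omega)=\sum_a\omega_{sa}q^\pi_{sa}-v^\pi_s$. Subtracting Bellman equations gives the standard identity
$$v^\omega-v^\pi=(I-\lambda P^\omega)^{-1}A^\pi(\omega). \tag{1}$$
The inverse dominates $I$ entrywise and has row sums $H$.

### 3.2. Curricula

Fix $\theta\in(0,1)$, and write $\alpha=1-\theta$ and $\Lambda=\ln(1/\alpha)$. A *curriculum* is a sequence of recommended policies $\omega_0,\omega_1,\dots$. It generates the *habits*
$$\pi_0=\pi_{\sf base},\qquad \pi_{k+1}=\theta\,\omega_k+\alpha\,\pi_k .$$
Thus $\pi_{k+1}$ is both the effective policy of round $k$ and the baseline of round $k+1$. The advisor is *silent* at $s$ in round $k$ if $\omega_{k,s}=\pi_{k,s}$.

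Grand-Clément and Pauphilet (2022, Section 4.2) show that maximizing $R(\pi_{k+1})$ over $\omega_k$ is itself an MDP. Its Bellman equation yields a deterministic recommendation that maximizes $v^{\pi_{k+1}}$ at every state. We call this the *best advice*. The next proposition gives two benchmarks. Its second part follows the argument of Bhandari and Russo (2021).

**Proposition 3.1.** *Always recommending $\pi^\star$ gives $\|v^\star-v^{\pi_k}\|_\infty\le H\alpha^k$. Always giving the best advice gives $\|v^\star-v^{\pi_k}\|_\infty\le(1-\theta/H)^k$.*

*Proof.* In the first case $A^{\pi^\star}(\pi_k)\ge-\alpha^k$, and (1) applies. In the second, the best advice does at least as well as recommending maximizers of $q^{\pi_k}$. By (1),
$$v^{\pi_{k+1}}-v^{\pi_k}\ge\theta A^{\pi_k}(\pi^\star)=\theta(I-\lambda P^\star)(v^\star-v^{\pi_k}).$$
The error therefore contracts by the factor $\alpha+\theta\lambda=1-\theta/H$. ∎

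### 3.3. Discussion: What it means to do no harm

We say that a curriculum is

- **$\delta$-safe** if $R(\pi_k)\ge R(\pi_{\sf base})-\delta$ for all $k$;
- **sound** if for each $k$ there is a policy $\hat\pi_k$ on the segment $[\pi_k,\pi_{k+1}]$ with $A^{\hat\pi_k}(\omega_k)\ge0$ at every state;
- **greedy** if for each $k$ there is a policy $\hat\pi_k$ on that segment such that $\omega_k$ only recommends maximizers of $q^{\hat\pi_k}$.

Soundness says that the advice is worth following. With $\hat\pi_k=\pi_{k+1}$, a DM who expects to adhere at level $\theta$ never gains by reverting once to her habit. With $\hat\pi_k=\pi_k$, the advice is harmless at every adherence level. Greedy curricula are sound. The best advice is greedy with $\hat\pi_k=\pi_{k+1}$, and Frank–Wolfe with step $\theta$ is greedy with $\hat\pi_k=\pi_k$.

**Proposition 3.2.** *A sound curriculum satisfies $v^{\pi_{k+1}}\ge v^{\pi_k}$ for all $k$. In particular, it is $0$-safe.*

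*Proof.* The map $\omega\mapsto A^{\hat\pi_k}(\omega)$ is affine, vanishes at $\hat\pi_k$ and is nonnegative at $\omega_k$. The policies $\pi_k,\hat\pi_k,\pi_{k+1},\omega_k$ lie on a segment in this order. So the map is nonpositive at $\pi_k$ and nonnegative at $\pi_{k+1}$. By (1), $v^{\pi_k}\le v^{\hat\pi_k}\le v^{\pi_{k+1}}$. ∎

### 3.4. An example

All our instances have an absorbing state $\top$ with reward 1 and an absorbing state $\bot$. All rewards outside $\top$ are 0. We describe an action at a non-absorbing state by a nonnegative *weight vector* $w_{sa}$ on the states, of total mass at most $\lambda$. Its transition probabilities are $w_{sa}/\lambda$, with the remaining probability sent to $\bot$. Then $v_\top=1$, $v_\bot=0$ and $q_{sa}=w_{sa}^\top v$.

Take $\lambda=0.9$ and two further states, with $p_0=(0.1,0.9)$. In state 1, action *stop* has weight 0 and action *go* has weight $0.9$ on $\top$. In state 2, *stop* has weight $0.5$ on $\top$ and *go* has weight $0.9$ on state 1. If $a_i$ is the probability of *go* in state $i$, then $v_1=0.9a_1$ and $v_2=0.5(1-a_2)+0.81a_1a_2$. The baseline always stops and earns $0.45$.

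With $\theta=0.2$, always recommending $\pi^\star$ earns about $0.407$, $0.415$ and $0.448$ in the first three rounds. The advisor avoids these losses by staying silent in state 2 until $0.81a_1>0.5$. Safety thus imposes an order on the lessons.

## 4. Analyzing curricula

### 4.1. Worst-case analysis of the best advice

**Theorem 4.1.** *Fix $\theta\in(0,1)$. There is a constant $C$ such that, for every $n\ge3$, some MDP with $6n+4$ states, two actions, $H\le2^{Cn}$ and $R(\pi^\star)\ge1/2$ has the following property. Every greedy curriculum started from the uniform baseline satisfies*
$$R(\pi_k)\le2^{-n}\qquad\text{for all }k\le2^n/\theta .$$

The proof is in Appendix A. The instance is built from pairs of states. A pair pays off only once the DM has nearly lost the habit of leaving it, which takes many consecutive rounds of the same advice. Each pair has two exits of almost equal value. Whenever the better exit changes, a greedy advisor recommends it and so renews the habit of leaving. The pairs are wired into a binary counter whose increments keep changing the better exit.

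**Corollary 4.1.** *On the same instance, the conclusion of Theorem 4.1 holds for*

1. *every curriculum in which each $\omega_k$ maximizes $R(\pi_{k+1})$;*
2. *the Frank–Wolfe method with constant step $\theta$;*
3. *every sound curriculum with deterministic recommendations.*

*Proof.* All habits, and all policies between consecutive habits, have full support. Under such policies, every state whose two actions differ is reached with positive probability (Appendix A.1). By (1), a recommendation that is not greedy for $\pi_{k+1}$ can then be strictly improved, which gives the first statement. The second is immediate. For the third, under a full-support policy with two actions, an action with nonnegative advantage maximizes $q$. ∎

The third statement covers advisors with unlimited foresight and computing power. The theorem also shows that the best advice can need $H^{1/C}$ rounds with only $O(\log H)$ states. Hence the polynomial dependence on $H$ in Proposition 3.1 cannot be removed.

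### 4.2. Teaching with silence

Let $N$ be the number of states at which $\pi_{\sf base}$ differs from $\pi^\star$. The *selective curriculum* recommends $\pi^\star_s$ in round $k$ if $A^{\pi_k}_s(\pi^\star)>0$, and is silent at $s$ otherwise.

**Theorem 4.2.** *The selective curriculum is sound. For $\epsilon\in(0,1)$, it satisfies $\|v^\star-v^{\pi_k}\|_\infty\le\epsilon$ for all $k\ge N\lceil\ln(H/\epsilon)/\Lambda\rceil$.*

*Proof.* Soundness holds with $\hat\pi_k=\pi_k$. We have $\pi_{k,s}=w_{k,s}\pi_{{\sf base},s}+(1-w_{k,s})\pi^\star_s$, where $w_{k,s}$ starts at 1 and is multiplied by $\alpha$ whenever the advisor speaks at $s$. Since $q$-values lie in $[0,1]$, we have $A^{\pi_k}_s(\pi^\star)\le w_{k,s}$.

If the error in round $k$ exceeds $\epsilon$, then (1) gives a state with $A_s^{\pi_k}(\pi^\star)>\epsilon/H$. It is one of the $N$ states, the advisor speaks there, and $w_{k,s}>\epsilon/H$. Each state can play this role at most $\lceil\ln(H/\epsilon)/\Lambda\rceil$ times. By Proposition 3.2, the error never increases. ∎

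For fixed $\theta$ and $\epsilon$, this is $O(n^2)$ rounds on the instance of Theorem 4.1.

### 4.3. Sensitivity of the teaching time to the tolerated loss

Any positive tolerance removes the dependence on the number of states.

**Theorem 4.3.** *For every instance and every $\delta\in(0,1]$, there is a curriculum such that, for all $l\le k$,*
$$R(\pi_k)\ge R(\pi_l)-\delta\qquad\text{and}\qquad R(\pi^\star)-R(\pi_k)\le\frac{8H}{\delta}\,\alpha^k .$$

*Proof.* **Step 1: perturbing the initial distribution.** Let $\mu=(1+\lambda)/2$. Define the probability vector $\nu^\top=(1-\mu)p_0^\top(I-\mu P^\star)^{-1}$, and let $p=p_0+\delta\nu$. Consider the occupancy vectors
$$x^\top=p^\top(I-\lambda P^{\pi_{\sf base}})^{-1},\qquad y^\top=p^\top(I-\lambda P^\star)^{-1}.$$
Since $\lambda\le\mu$ and $1-\mu=1/(2H)$, we have $p_0^\top(I-\lambda P^\star)^{-1}\le2H\nu^\top$. Since $\nu^\top P^\star\le\nu^\top/\mu$, we also have
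$$\nu^\top(I-\lambda P^\star)^{-1}\le\frac{\mu}{\mu-\lambda}\nu^\top\le2H\nu^\top.$$
Thus $y\le4H\nu$, while $x\ge\delta\nu$. Hence $y\le Mx$ with $M=4H/\delta$.

**Step 2: the curriculum.** Let $z_s=y_s/(Mx_s)\in[0,1]$, with $z_s=0$ if $x_s=0$. Set
$$\pi_{k,s}=w_{k,s}\pi_{{\sf base},s}+(1-w_{k,s})\pi^\star_s,\qquad 1/w_{k,s}=1-z_s+z_s\alpha^{-k}.$$
Then $w_{0,s}=1$ and $\alpha\le w_{k+1,s}/w_{k,s}\le1$. These habits are generated by recommending $\pi^\star_s$ with probability $(1-w_{k+1,s}/w_{k,s})/\theta$ and staying silent otherwise.

**Step 3: its return.** Let $t_k=(\alpha^{-k}-1)/M$. The measure $(x_s\pi_{{\sf base},sa}+t_ky_s\pi^\star_{sa})/(1+t_k)$ satisfies the linear flow equations with initial vector $p$. At each state where it is nonzero, it is proportional to $\pi_{k,s}$. It is therefore the occupancy measure of $\pi_k$, and
$$p^\top v^{\pi_k}=\frac{p^\top v^{\pi_{\sf base}}+t_k\,p^\top v^\star}{1+t_k}.$$
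This is nondecreasing in $k$ and exceeds $R(\pi_k)$ by an amount in $[0,\delta]$, which proves the first inequality. For the second,
$$R(\pi^\star)-R(\pi_k)\le p^\top(v^\star-v^{\pi_k})\le\frac2{1+t_k}\le2M\alpha^k. \qquad∎$$

The next theorem shows that the better of these two curricula is essentially optimal in the worst case. Its proof is in Appendix B.

**Theorem 4.4.** *Let $N\ge2$, $H\ge4N$ and $\delta\in[0,1]$. There is an instance with $N$ non-absorbing states, two actions and horizon $H$ on which every $\delta$-safe curriculum with $R(\pi_K)>R(\pi^\star)-1/12$ satisfies*
$$K\ge\frac{\ln\min\{H^N,H/\delta\}-2N\ln(14N)}{\Lambda}-N,$$
*with the convention $H/0=\infty$.*

Combining Theorems 4.2–4.4 gives the trade-off announced in the introduction.

**Corollary 4.2.** *Fix $N\ge2$, $\theta$ and $\epsilon\in(0,1/12)$. The worst-case number of rounds that the fastest $\delta$-safe curriculum needs to reach an $\epsilon$-optimal return is*
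$$\Lambda^{-1}\ln\min\{H^N,H/\delta\}+O(1),$$
*uniformly in $H\ge4N$ and $\delta\in[0,1]$.*

Table 1 collects the results. Its first row is the case $\delta=1$.

| Requirement on the advice | Worst-case number of rounds |
|---|---|
| None | $\Lambda^{-1}\ln H+O(1)$ |
| $\delta$-safe | $\Lambda^{-1}\ln\min\{H^N,H/\delta\}+O(1)$ |
| Sound, silence allowed | $\Lambda^{-1}N\ln H+O(1)$ |
| Sound and deterministic, including the best advice | $2^{\Omega(N)}$, even when $\ln H=O(N)$ |

*Table 1. Teaching times. The $O(1)$ terms depend only on $N$, $\theta$ and $\epsilon$.*

## 5. Numerical illustration

We evaluate the bounds at $\theta=0.2$, $H=10^6$, $N=10$ and $\epsilon=0.01$. Without a safety requirement, 83 rounds suffice. With tolerance $10^{-2}$, 113 rounds suffice, and with tolerance $10^{-4}$, 134 do. If no loss is allowed, the worst case lies between 167 and 830 rounds.

## 6. Extensions and discussion

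### 6.1. Heterogeneous and uncertain adherence levels

The selective curriculum uses the current habit but not $\theta$. Suppose that adherence varies across states and rounds, possibly adversarially, within $[\theta,1]$. Each recommendation then multiplies $w_{k,s}$ by at most $\alpha$, and the proof of Theorem 4.2 is unchanged.

### 6.2. Limitations and open questions

Our habits change at the same rate in all states, which suits long deployments or written protocols. If learning requires practice, rarely visited states should change more slowly, and our upper bounds do not cover that case. The third part of Corollary 4.1 uses a randomized baseline and concerns sound curricula; it makes no claim about deterministic curricula that are only $\delta$-safe. Finally, we have not optimized $C$ in Theorem 4.1, and we leave open the exact power of $H$ that the best advice can require.

## Appendix A. Proof of Theorem 4.1

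### A.1. The instance

**Parameters.** Let $B=2^{8n}$ and $\xi=17/B$. Let $X$ be the least integer $X\ge n$ such that
$$\eta:=\alpha^X\le\theta\alpha/B^3 .$$
There are levels $i=1,\dots,n+1$. Put $d_1=12$, $d_2=36$ and $d_i=147$ for $i\ge3$, and
$$D_i=d_iX,\qquad \rho_i=\eta^{d_i+3},\qquad \kappa_i=64^{\,i-n-1},\qquad \lambda=1-\eta^{150}/4 .$$
Since $\eta\ge\min\{\alpha^n,\theta\alpha^2/B^3\}$, we have $H\le2^{Cn}$ with $C$ depending only on $\theta$.

**States.** A *latch* is a pair of states, called door $+$ and door $-$. Each level $i\le n$ has two latches $(i,0)$ and $(i,1)$, and two auxiliary states $y_i^+$ and $y_i^-$. Level $n+1$ has the single latch $(n+1,0)$, whose door $+$ is the initial state. With $\top$ and $\bot$, this makes $6n+4$ states.

**Signals.** For a value vector $v$, let $b_i=(v_{y_i^+}-v_{y_i^-})/\kappa_i$ for $i\le n$, and let $b_{n+1}=b_{n+2}=0$. The *input* and the *clock* of latch $(i,\beta)$ are
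$$g_{i\beta}=(2\beta-1)(2b_{i+1}-1),\qquad c_i=1+2nb_1-2\sum_{l=2}^{i-1}(1-b_l).$$
Writing constants as multiples of $v_\top=1$, we have $g_{i\beta}=\mathbf g_{i\beta}^\top v$ and $c_i=\mathbf c_i^\top v$ for fixed vectors. They satisfy $\|\mathbf g_{i\beta}\|_1\le5/\kappa_{i+1}$ for $i\le n$, and $\|\mathbf c_i\|_1\le10n\,64^n\le B$. The vector $\mathbf g_{n+1,0}$ is the unit vector at $\top$. So under every policy,
$$|g_{i\beta}|\le B,\qquad |c_i|\le B .$$

**Actions.** With absolute values taken entrywise, define
$$h_i=4\kappa_i,\quad \mathbf o_i=h_i(|\mathbf g_{i0}|+\eta|\mathbf c_i|)\quad(i\le n),\qquad h_{n+1}=\tfrac12,\quad \mathbf o_{n+1}=\tfrac12\eta|\mathbf c_{n+1}|.$$
In the notation of Section 3.4, door $\sigma$ of latch $(i,\beta)$ has two actions:

- *exit*, with weights $\mathbf o_i+\sigma\eta h_i\mathbf c_i$;
- *stay*, with weight $1-\rho_i$ on the other door, plus the weights $\rho_i(\mathbf o_i+h_i\mathbf g_{i\beta})$.

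At $y_i^+$, both actions put weight $1/4$ on door $+$ of each latch of level $i$. At $y_i^-$, both actions have weights $\mathbf o_i/2$.

All weights are nonnegative. We have $\|\mathbf o_i\|_1\le24\kappa_i/\kappa_{i+1}=3/8$ for $i\le n$, and $\|\mathbf o_{n+1}\|_1\le1/8$. Hence *exit* has mass at most $3/4$ and *stay* has mass at most $1-\rho_i/4\le\lambda$, so the MDP is well defined.

Each of $b_1,\dots,b_n$ has a positive coefficient in $c_{n+1}$. Hence *exit* at the initial state puts positive weight on every $y_l^+$, and every door is reachable under any full-support policy.

### A.2. A single latch

Fix a policy and a latch, and drop the indices. Let $f^\sigma$ be the probability of *exit* at door $\sigma$, and let $f=\max\{f^+,f^-\}$. The rescaled values $z^\sigma=(v_{\text{door }\sigma}-\mathbf o^\top v)/h$ satisfy
$$z^\sigma=f^\sigma\sigma\eta c+(1-f^\sigma)\big(\rho g+(1-\rho)z^{-\sigma}\big). \tag{2}$$
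We call $u=z^+$ the *output* of the latch. The weights at $y_i^\pm$ give
$$b_i=u_{i0}+u_{i1}\qquad(i\le n). \tag{3}$$
Let $\tau=\rho/(8\eta B)$, so that $\rho<\tau\le\rho/\eta$.

**Lemma A.1.** *Under every policy:*

1. *If $f\ge\alpha\tau$, then $|u|\le\xi$. If $f\le\rho\eta$, then $|u-g|\le\xi$. If $g\ge0$, then $u\ge-\xi$.*
2. *At door $\sigma$, stay is strictly better than exit if $g\ge\frac12$ and either $\sigma c\le0$ or $f^{-\sigma}<\tau$.*
3. *At door $\sigma$, exit is strictly better than stay if $g\le-\frac12$ and $\sigma c\ge0$. The same holds if $\sigma c\ge\frac12$ and $f^{-\sigma}\ge\rho/\eta^2$.*

*Proof.* Equation (2) describes a walk that alternates between the doors until it stops with payoff $\pm\eta c$ or $g$. It stops with probability at least $\rho$ at each visit, and at least $f$ in any two consecutive visits. The expected number of visits is thus at most $\min\{1/\rho,2/f\}$. So the probability $p$ of payoff $g$ satisfies $p\le2\rho/f$ and $1-p\le f/\rho$.

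If $f\ge\alpha\tau$, then $p\le16/B^2$ and $|u|\le pB+\eta B\le\xi$. If $f\le\rho\eta$, then $|u-g|\le2\eta B\le\xi$. If $g\ge0$, then $u\ge-\eta B\ge-\xi$.

Now let $E=\sigma\eta c$, so that $|E|\le\eta B\le1/4$. The rescaled gain of *exit* over *stay* is $G=E-\rho g-(1-\rho)z^{-\sigma}$. Substituting $z^\sigma=E-(1-f^\sigma)G$ into equation (2) for $z^{-\sigma}$ yields
$$\big[1-(1-\rho)^2(1-f^+)(1-f^-)\big]G=2(1-\rho)f^{-\sigma}E-\rho\chi(g-E),$$
where $\chi=1+(1-\rho)(1-f^{-\sigma})\in[1,2]$. The bracket is positive.

In part 2, $2(1-\rho)f^{-\sigma}E<\rho/4\le\rho\chi(g-E)$. In the first case of part 3, $E\ge0>g-E$. In the second, $2(1-\rho)f^{-\sigma}E\ge(1-\rho)\rho/\eta>2\rho B\ge\rho\chi(g-E)$. ∎

From now on, fix a greedy curriculum started from the uniform baseline. In round $k$, the quantities $g,c,u,b_i$ are evaluated at $\hat\pi_k$. We use two facts about this policy: $\hat\pi_k\ge\alpha\pi_k$, and an action that is not recommended is no more likely under $\hat\pi_k$ than under $\pi_k$.

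A latch is *open* in round $k$ if $f(\pi_k)\ge\tau$, and *closed* if $f(\pi_k)\le\rho\eta$. It may be neither. A door *fires* in a round if *exit* is recommended there with probability one.

**Lemma A.2.** *Consider a latch of level $i$, and write $D=D_i$.*

- *(a) In a round in which it is open, $|u|\le\xi$.*
- *(b) In a round with $g\le-\frac12$ and $\sigma c\ge0$, door $\sigma$ fires.*
- *(c) If door $\sigma$ fires in round $r$, the latch is open in rounds $r+1,\dots,r+D$. Door $-\sigma$ fires in each of these rounds in which $\sigma c\le-\frac12$. Both conclusions also hold for $r=-1$ and either $\sigma$.*
- *(d) If the latch is not open in round $k$ and $g\ge\frac12$, then $f(\pi_{k+1})=\alpha f(\pi_k)$. If it is moreover closed, then $|u-g|\le\xi$.*
- *(e) If $g\ge\frac12$ and $c\ge0$ in rounds $t,\dots,t+2D+6X$, the latch is not open in the last of these rounds.*

*Proof.* Parts (a) and (b) follow directly from Lemma A.1.

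In (c), we have $f^\sigma(\pi_{r+1})\ge\min\{\theta,\frac12\}\ge\eta$. For $r<k\le r+D$, both $f^\sigma(\pi_k)$ and $f^\sigma(\hat\pi_k)$ are then at least $\eta\alpha^D=\rho/\eta^2\ge\tau$. Lemma A.1(3) applies at door $-\sigma$.

In (d), some door $\sigma$ has $\sigma c\le0$ and is told to stay. Hence $f^\sigma(\hat\pi_k)<\tau$, so the other door is also told to stay. This gives the first claim. It also gives $f(\hat\pi_k)\le f(\pi_k)$, and hence the second.

In (e), door $-$ is told to stay throughout. From round $t+D+3X$ on, we thus have $f^-\le\alpha^{D+3X}=\rho<\tau$, and door $+$ is also told to stay. After $D+3X$ further rounds, $f^+\le\rho$ as well. ∎

### A.3. Adding one to the counter

Let $m\in\{0,\dots,2^n-1\}$ have binary digits $m_1,\dots,m_n$, least significant first, and set $m_{n+1}=m_{n+2}=0$. Relative to $m$, latch $(i,\beta)$ is

- *idle* if $\beta\ne m_{i+1}$;
- *set* if $\beta=m_{i+1}$ and $m_i=1$;
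- *pending* if $\beta=m_{i+1}$ and $m_i=0$.

A round *shows $m$ on levels $\ge l$* if, on those levels, the set latches are closed and all others are open. It *shows $m$* if this holds with $l=1$.

**Lemma A.3.** *Suppose that round $k$ shows $m$ on levels $\ge l$.*

1. *We have $|b_i-m_i|\le1/(8n)$ for $i\ge l$.*
2. *On levels $\ge l-1$, idle latches have $g\le-\frac12$ and the others have $g\ge\frac12$. Each of these idle latches has a door that fires in round $k$.*
3. *If the pending latches on levels $\ge l$ are open in round $k+1$, that round also shows $m$ on levels $\ge l$.*
4. *If $l=1$, then $c_i\le-\frac12$ when $m_1=0$ and one of $m_2,\dots,m_{i-1}$ is $0$. Otherwise $c_i\ge\frac12$.*

*Proof.* We show by downward induction that $|b_i-m_i|\le2\xi(2^{n+1-i}-1)$, which is at most $1/(8n)$. This holds for $i=n+1$. If it holds for $i+1$, then each input at level $i$ is within $2|b_{i+1}-m_{i+1}|$ of $-1$ for the idle latch, and of $+1$ for the other. By (3) and Lemma A.2(a,d),
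$$|b_i-m_i|\le2|b_{i+1}-m_{i+1}|+2\xi .$$
This proves part 1 and, with Lemma A.2(b), part 2.

Part 3 holds because idle latches stay open by Lemma A.2(c), and set latches stay closed by Lemma A.2(d). For part 4, replacing $b$ by the digits of $m$ changes $c_i$ by at most $4n/(8n)=1/2$. The resulting number is at most $-1$ in the stated case and at least $1$ otherwise. ∎

**Lemma A.4.** *Suppose that round $t$ shows $m$ and that the lowest pending latch, called the leader, is at level $j\le n$. Call the other pending latches waiting. Let $e\le\infty$ be maximal such that the leader is open in rounds $t,\dots,e$.*

- *(a) If $t\le k\le e$ and the waiting latches are open in rounds $t,\dots,k$, then these rounds show $m$.*
- *(b) Suppose that $e<\infty$ and the waiting latches are open in rounds $t,\dots,e+3X$. Then these rounds show $m$ on levels $\ge j+1$, and the idle latch of level $j$ is open in them. Round $e+3X$ shows $m+1$.*
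- *(c) If the waiting latches are open in rounds $t,\dots,t+2D_j+9X$, then $e+3X\le t+2D_j+9X$.*

*Proof.* Part (a) and the first conclusions of (b) follow from Lemma A.3(2,3) by induction on the round.

In the rounds of (b), the leader therefore has $g\ge\frac12$. It has $f<\tau\le\rho/\eta$ in round $e+1$, so by Lemma A.2(d) it is closed in rounds $e+2X+1,\dots,e+3X$. These rounds show $m+1$ on levels $\ge j$.

At a level $i<j$, digit $i+1$ differs between $m$ and $m+1$. The latch that is pending for $m+1$ was thus idle for $m$. One of its doors fired in round $e$, so it is open through round $e+12X$. The other latch is idle for $m+1$, so it is open in the round following any round that shows $m+1$ on levels $\ge i+1$. By downward induction on $i$, rounds $e+2X+1+(j-i),\dots,e+3X$ show $m+1$ on levels $\ge i$. Since $j\le n\le X$, this proves (b).

For (c), the leader has $g\ge\frac12$ and $c\ge\frac12$ in every round that shows $m$. Part (a) and Lemma A.2(e) then give $e<t+2D_j+6X$. ∎

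### A.4. Adding four to the counter

We now show that the waiting latches do stay open. Write $D=147X$, and call the pending latches on levels $\ge3$ *slow*. For $m$ divisible by 4, round $t$ is *ready for $m$* if

- it shows $m$;
- door $-$ of every slow latch fires in round $t$;
- the pending latch of level 2 is open in rounds $t,\dots,t+33X$.

All latches are open in round 0, so round 0 shows $0$. By Lemma A.3(4) and Lemma A.2(c) with $r=-1$, it is ready for $0$.

**Lemma A.5.** *If round $t_0$ is ready for $m\le2^n-8$, then some round $t_4\ge t_0+12X$ is ready for $m+4$. Latch $(n+1,0)$ is open in rounds $t_0,\dots,t_4$.*

*Proof.* The slow latches are the same for $m,\dots,m+3$. Let $J$ be the lowest one, at level $j$, where $3\le j\le n$. Call the others *upper*. They include $(n+1,0)$.

**Step 1: the first three increments.** By Lemma A.2(c), the slow latches are open through round $t_0+147X$. The leaders for $m$, $m+1$ and $m+2$ are at levels 1, 2 and 1. We have $2D_1+9X=33X$, $2D_2+9X=81X$ and $33+81+33=147$. So Lemma A.4 applies three times and gives rounds
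$$t_0\le e_0<t_1\le e_1<t_2\le e_2<t_3\le t_0+D,\qquad t_{l+1}=e_l+3X .$$
Rounds $t_l,\dots,e_l$ show $m+l$ for $l=0,1,2$, and round $t_3$ shows $m+3$.

By Lemma A.3(4), all clocks are at least $\frac12$ in round $t_1$. By Lemma A.2(c), door $+$ of every slow latch fires in that round. In round $e_2$, digits 1 and $j$ are 0, so the upper latches have clocks at most $-\frac12$. Hence door $-$ of every upper latch fires in round $e_2$.

**Step 2: latch $J$ gets a head start.** The leader for $m+2$ is idle for $m+1$, so one of its doors fires in round $e_1$. It is therefore open through round $e_1+12X$. Together with Step 1, this gives
$$t_2+9X\le e_2\le t_2+30X. \tag{4}$$
By Lemma A.4(b), rounds $t_2,\dots,t_3$ show $m+2$ on levels $\ge2$. In these rounds, the idle latch of level 1 is open and the other has $g\ge\frac12$. So $b_1\ge-2\xi$, by (3) and Lemma A.1(1). Digits $2,\dots,j-1$ of $m+2$ equal 1, so $c_j\ge1-4n\xi-\frac14>0$.

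Thus $J$ has $g\ge\frac12$ and $c\ge0$ in rounds $t_2,\dots,t_3$. The same holds in every round that shows $m+3$.

**Step 3: the fourth increment.** For $m+3$, the leader is $J$ and the waiting latches are the upper ones. Let $e_3\le\infty$ be as in Lemma A.4, starting from $t_3$, and put $r=\min\{e_3,e_2+D\}\ge t_3$.

By Step 1, the upper latches are open through round $e_2+D$. So round $r$ shows $m+3$, and all clocks are at least $\frac12$ in it. Door $+$ of every upper latch therefore fires in round $r$, and these latches are open through round $r+D$.

We claim that $e_3<T:=t_2+2D+6X$. Otherwise (4) gives $r=e_2+D$ and $r+D\ge T$. Rounds $t_3,\dots,T$ would then show $m+3$. By Step 2 and Lemma A.2(e), $J$ would not be open in round $T\le e_3$, a contradiction.

Let $t_4=e_3+3X$. By the claim and (4), $t_4\le e_2+2D$. Also $t_4\le e_3+D$. Hence $t_4\le r+D$, and by Lemma A.4(b), round $t_4$ shows $m+4$.

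**Step 4: readiness.** In round $t_4$, all clocks on levels $\ge3$ are at most $-\frac12$. Since $r<t_4\le r+D$, door $-$ of every upper latch fires in that round.

The remaining latches that are pending for $m+4$ are at levels below $j$, and were idle for $m+3$. All clocks were positive in round $e_3$, so door $+$ of each of them fired in that round. By Lemma A.2(c), those on levels $\ge3$ fire door $-$ in round $t_4$. The one on level 2 is open through round $e_3+36X=t_4+33X$.

So round $t_4$ is ready for $m+4$. Each of the four increments took at least $3X$ rounds, and the upper latches were open throughout. ∎

### A.5. Conclusion

Apply Lemma A.5 to $m=0,4,\dots,2^n-8$, and then apply Lemma A.2(c) at the last ready round. Latch $(n+1,0)$ is open in every round up to
$$12X(2^{n-2}-1)+147X\ge3\cdot2^nX\ge2^n/\theta,$$
where we used $\theta X\ge1-\alpha^X\ge\frac12$. For each such round $k$, Lemma A.1(1) applied to $\pi_k$ gives
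$$R(\pi_k)=\mathbf o_{n+1}^\top v^{\pi_k}+\tfrac12u_{n+1,0}\le\tfrac12\eta B+\tfrac12\xi\le2^{-n}.$$
A policy that always stays at both doors of this latch has $u_{n+1,0}=g_{n+1,0}=1$. Hence $R(\pi^\star)\ge\frac12$. ∎

## Appendix B. Proof of Theorem 4.4

**The instance.** Let
$$\gamma=1-\frac1{4N},\qquad \rho=\frac{4N}H,\qquad \Delta=\frac1{2N},\qquad \zeta=\min\Big\{\frac12,\ \max\big\{1/H,\ \delta^{1/(N-1)}\big\}\Big\}.$$
The non-absorbing states are $1,\dots,N$, and we identify state $0$ with $\top$. In state $i$, action *stop* has weight $\gamma^ii\Delta$ on $\top$. Action *go* has weight $1-\rho$ on $i$ and weight $\rho\gamma$ on $i-1$, for a total of $1-1/H=\lambda$. The baseline always stops. The initial distribution is $p_{0,i}=\gamma^{-i}\zeta^{N-i}/Z$. Since $\gamma^N\ge3/4$ and $\zeta\le1/2$, the normalizing constant satisfies $Z<3$.

For a policy $\pi$ that stops in state $i$ with probability $f_i$, put
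$$a_i=\frac{\rho(1-f_i)}{f_i+\rho(1-f_i)},\qquad x_i=\gamma^{-i}v^\pi_i-i\Delta .$$
The Bellman equations give
$$x_0=1,\qquad x_i=a_i(x_{i-1}-\Delta),\qquad R(\pi)-R(\pi_{\sf base})=\frac1Z\sum_{i=1}^N\zeta^{N-i}x_i. \tag{5}$$
By induction, $x_i\le1-i\Delta$, with equality for the policy that always goes. For every habit we have $f_i>0$ and
$$\frac1{f_i}=1+\frac{a_i}{\rho(1-a_i)}. \tag{6}$$
Along any curriculum, $1/f_i$ starts at 1 and grows by a factor of at most $1/\alpha$ per round.

**Step 1: the first state.** Let $T_i$ be the least $k$ such that $\pi_k$ has $a_l\ge\Delta/2$ for some $l\ge i$. If $a_N<\Delta/2$, then $x_N\le1/4$, whereas its optimal value is $1/2$. The return is then at least $1/12$ below the optimum. Hence
$$1\le T_1\le\dots\le T_N\le K .$$
By (6), the habit $\pi_{T_i}$ has $1/f_l\ge H/(16N^2)$ for some $l\ge i$. In particular,
$$\alpha^{-T_1}\ge H/(16N^2). \tag{7}$$
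If $\delta>2^{1-N}$, then $H/\delta<2^{N-1}H$, and (7) already proves the theorem. We may thus assume that $\delta\le2^{1-N}$. Then $\delta\le\zeta^{N-1}$, $\zeta H\ge1$ and $H\zeta^{1-N}=\min\{H^N,H/\delta\}$.

**Step 2: later states cannot be taught early.** Let $i\ge2$ and consider the habit $\pi_{T_{i-1}-1}$. For $l\ge i-1$ it has $a_l<\Delta/2$, and hence $x_l\le\Delta/2$. By (5), $x_l\le-a_l\Delta/2$ for $l\ge i$. Since the curriculum is $\delta$-safe,
$$\frac\Delta2\sum_{l\ge i}\zeta^{N-l}a_l\le3\delta+\sum_{l=1}^{i-1}\zeta^{N-l}\le5\zeta^{N-i+1}.$$
So $a_l\le20N\zeta$ for all $l\ge i$. As $a_l\le1/2$, equation (6) gives $1/f_l\le1+10\zeta H\le11\zeta H$ for these $l$. Comparing with the habit $\pi_{T_i}$, we obtain
$$\alpha^{-(T_i-T_{i-1}+1)}\ge\frac{1}{176N^2\zeta}. \tag{8}$$

**Step 3: conclusion.** Multiplying (7) by the inequalities (8) for $i=2,\dots,N$ gives
$$\alpha^{-(K+N)}\ge\frac{H\zeta^{1-N}}{(176N^2)^N}\ge\frac{\min\{H^N,H/\delta\}}{(14N)^{2N}} .$$
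Taking logarithms proves the theorem. ∎
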